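# Robust recovery of a $k$-bandlimited diffusion field takes order $k$ fixed sensors on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that stays at one vertex of a graph and records a heat diffusion for a long time can determine many modes of the signal exactly. We ask whether there is any graph on which this saving is robust. We show that, beyond a constant factor, there is none. For every weighted graph, time step and observation length, order $k$ fixed sensors are necessary and sufficient to recover a $k$-bandlimited diffusion field with bounded noise amplification. The lower bound allows adaptive placement and nonlinear reconstruction. We also show that the optimal fixed-sensor coherence of Huang, Needell and Tang always has square between $k/C$ and $k$. For general symmetric generators both lower bounds fail by a factor of order $\log T$, where $T$ is the number of readings. They follow from a new inequality for graph Laplacians: a typical vertex sees only a bounded number of octaves of the spectrum.

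## 1. Introduction

### 1.1. The fixed-sensor problem over graphs

Let $L$ be the Laplacian of a weighted graph and let $A=e^{-\Delta tL}$. A signal $\mathbf x$ in the span of the first $k$ eigenvectors of $L$ generates the diffusion field $\mathbf x,A\mathbf x,\dots,A^{T-1}\mathbf x$. Dynamical sampling [1, 2] aims to recover this field from few sensors by reading each of them many times. Without noise the saving can be dramatic. If the $k$ eigenvalues are distinct and no eigenvector vanishes at a given vertex, then $k$ readings at that vertex suffice.

Huang, Needell and Tang [12] studied stable recovery under three random sampling regimes. When the space-time locations are drawn freely, $O(k\log k)$ readings suffice in total, whatever $T$ is. In their first regime the sensors are drawn once and then stay fixed. Their number is then controlled by the *spectral graph weighted coherence*. In the experiments on community graphs in [12, Section 6.1.1], this coherence barely decreases as $T$ grows.

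Those graphs could be unfavourable examples. Modes that decay at very different rates are easy to separate in a single time series, and the eigenvalues of a weighted graph can be spread over arbitrarily many scales. This suggests the following question.

> Is there any family of graphs on which $o(k)$ fixed sensors, observed for long enough, recover every $k$-bandlimited diffusion field robustly?

### 1.2. Summary of contributions

The answer is no. All constants below are independent of the graph, its weights, $k$, $T$ and $\Delta t$.

- **An inequality for Laplacian eigenvectors.** Group the first $k$ eigenvalues into octaves, and let $P_\ell$ be the corresponding projections. Then
$$\sum_i\Big(\sum_\ell\|P_\ell\delta_i\|_2\Big)^2\le Ck$$
(Theorem 4.1). Orthogonality alone gives $k$ times the number of octaves.
- **Coherence and stable embedding.** The optimal squared coherence for fixed sensors lies between $k/C$ and $k$ (Proposition 4.4). The random embedding of [12] needs $\Omega(k)$ sensors for every sampling distribution (Theorem 4.5).
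- **Reconstruction.** Any scheme with $m$ fixed sensors amplifies the noise energy by a factor of at least $k/(Cm)$. With $O(k)$ sensors the factor can be kept bounded (Theorem 5.2).
- **Sharpness.** The rate $k/m$ is attained, and the $\ell^1$ sum over octaves cannot be replaced by an $\ell^p$ sum with $p<1$. Without the sign pattern of a Laplacian, one sensor can suffice for arbitrarily large $k$ (Section 6).

Errors are measured on the whole diffusion field, which is the norm in which the coherence is defined. Remark 5.3 discusses errors in the initial signal alone. Our constants are large and we have not optimized them. The proofs are in Section 7.

## 2. Related work

### 2.1. Dynamical sampling and observability

Exact recovery from fixed sensors is characterized in [2]. On the real line, stability restricts the gaps between sensors [3]. On graphs, the static theory of [16] was extended to diffusion fields in [12], to sparse signals in [13], and to systems with a source in [10]. These papers give sufficient numbers of samples in terms of a coherence. Sensor selection under noise is studied in [4]. The paper [17] compares the information in a given temporal design with that in a given spatial design.

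The closest lower bounds that we know come from network control and from structured matrices. For stable symmetric networks, the observability Gramian degenerates exponentially in the ratio of modes to sensors [15], at a rate that depends on the spectrum. The singular value bounds of [6] depend on the logarithm of the spectral range. These arguments use only the eigenvalues. In our setting, an argument of that kind gives $\Omega(k/\log T)$ sensors, by Lemma 4.2(b), and in general cannot give more, by Section 6.1. Removing the dependence on $T$ requires information about the eigenvectors.

### 2.2. Sampling of subspaces and the geometry of eigenvectors

Our notion of robustness is the usual guarantee of randomized least squares and active regression [8, 9]. The upper bound in Theorem 5.2 is a direct application of [9]. Gaussian noise is also used for the lower bound in [8].

The proof of Theorem 4.1 uses the following known tools:

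- the path product property of inverse M-matrices [14];
- the radial projection, isotropy and localization of the spectral embedding from [7];
- entrywise powers of a Gram matrix, as in [5];
- Stein's maximal theorem [18], in the manner of the dual form of Doob's inequality.

To our knowledge the inequality itself is new. It also bounds the average length of heat flow trajectories. For general quadratic gradient flows, the worst-case length grows with the dimension and the condition number [11].

## 3. Preliminaries and Notation

### 3.1. Operators associated to graphs

**Definition 3.1.** A real symmetric matrix $L$ is *admissible* if it is positive semidefinite and $L_{ij}\le0$ for all $i\neq j$.

For a weighted graph with adjacency matrix $W$ and degree matrix $D$, both $I-D^{-1/2}WD^{-1/2}$ and $D-W$ are admissible. Principal submatrices of admissible matrices are admissible.

If $L$ is admissible, then $cI-L$ is entrywise nonnegative for large $c$. Hence $e^{-tL}$ and $(I+sL)^{-1}=\int_0^\infty e^{-t}e^{-tsL}\,dt$ are entrywise nonnegative for $s,t\geq 0$.

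### 3.2. Bandlimited diffusion fields

Let $L\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $0\le\sigma_1\le\dots\le\sigma_n$ and orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$. Fix $1\le k\le n$, and put $U_k=(\mathbf u_1,\dots,\mathbf u_k)$ and $P=U_kU_k^\top$. As in [12], set
$$\lambda_r=e^{-\Delta t\sigma_r},\qquad f_T(\lambda)=\Big(\sum_{t=0}^{T-1}\lambda^{2t}\Big)^{1/2},\qquad \pi_{A,T}(\mathbf x)=(\mathbf x;A\mathbf x;\dots;A^{T-1}\mathbf x).$$
The vectors $\pi_{A,T}(\mathbf u_r)/f_T(\lambda_r)$, $r\le k$, are orthonormal. They are the columns of $\widetilde U_{k,T}\in\mathbb R^{Tn\times k}$.

The *sensor block* $\widetilde U_i\in\mathbb R^{T\times k}$ consists of the rows of $\widetilde U_{k,T}$ that belong to vertex $i$. Its $r$th column is $\mathbf u_r(i)\phi(\sigma_r)$, where $\phi(\sigma)$ is the unit vector in the direction of $(e^{-\sigma t\Delta t})_{t=0}^{T-1}$. In particular,
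$$\|\widetilde U_i\|_F=\|P\delta_i\|_2,\qquad \sum_{i=1}^n\|\widetilde U_i\|_F^2=k.\tag{3.1}$$

**Definition 3.2.** For $\ell=0,1,2,\dots$ let $q_\ell=2^{-\ell}\sigma_k$. The *octave projection* $P_\ell$ is the sum of $\mathbf u_r\mathbf u_r^\top$ over all $r\le k$ with $q_\ell/2<\sigma_r\le q_\ell$. The projection $P_\infty$ is the corresponding sum over all $r\le k$ with $\sigma_r=0$.

### 3.3. Notation

We write $\delta_i$ for the $i$th coordinate vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\preceq$ is the semidefinite order. The relation $\le$ between vectors or matrices is entrywise, as are products and powers of vectors. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4. Sampling of $k$-bandlimited diffusion fields by fixed sensors

### 4.1. The octaves seen by a typical vertex

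The following theorem is the source of all our lower bounds.

**Theorem 4.1.** For every admissible $L$ and every $k$,
$$\sum_{i=1}^n\Big(\sum_{0\le\ell\le\infty}\|P_\ell\delta_i\|_2\Big)^2\le Ck .$$

The modes of one octave have similar time profiles. This connects the theorem with the sensor blocks.

**Lemma 4.2.** Let $L$ be any symmetric positive semidefinite matrix. For all $i$, $k$, $T$ and $\Delta t$:

(a) $\|\widetilde U_i\|_*\le\frac32\sum_{0\le\ell\le\infty}\|P_\ell\delta_i\|_2$;

(b) $\|\widetilde U_i\|_*^2\le C\log(2T)\,\|P\delta_i\|_2^2$.

Theorem 4.1, Lemma 4.2(a) and (3.1) immediately give the next result. It says that the sensor blocks have bounded effective rank on average.

**Theorem 4.3.** There is an absolute constant $C_0$ such that, for every admissible $L$ and all $k$, $T$ and $\Delta t$,
$$k\le\sum_{i=1}^n\|\widetilde U_i\|_*^2\le C_0k .$$

### 4.2. Properties of the spectral graph weighted coherence

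In the first regime of [12], vertices $\omega_1,\dots,\omega_m$ are drawn independently from a distribution $\mathbf p$, and each is read at all $T$ times. Let $\Phi\in\mathbb R^{Tm\times k}$ be obtained by stacking the blocks $(m\mathbf p(\omega_s))^{-1/2}\widetilde U_{\omega_s}$. If $\pi_{A,T}(\mathbf x)=\widetilde U_{k,T}\mathbf c$, then $\Phi\mathbf c$ is the vector of reweighted samples. The coherence is defined by
$$\big(\nu^{k,T}_{1,\mathbf p}\big)^2=\max_{i:\,\widetilde U_i\ne0}\frac{\|\widetilde U_i\|_2^2}{\mathbf p(i)} .$$
It is minimized by $\mathbf p_{\rm opt}(i)\propto\|\widetilde U_i\|_2^2$. The proof of the embedding theorem in [12] shows that $(1-\delta)I\preceq\Phi^\top\Phi\preceq(1+\delta)I$ with probability at least $1-\epsilon$ once
$$m\ge3\delta^{-2}\big(\nu^{k,T}_{1,\mathbf p}\big)^2\log(2k/\epsilon).$$

**Proposition 4.4.** For every admissible $L$ and all $k$, $T$ and $\Delta t$,
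$$\frac{k}{C_0}\le\big(\nu^{k,T}_{1,\mathbf p_{\rm opt}}\big)^2=\sum_{i=1}^n\|\widetilde U_i\|_2^2\le k .$$

A large coherence only shows that a sufficient condition is demanding. The next theorem shows that the sensors are in fact needed.

**Theorem 4.5.** Let $L$ be admissible and let $\vartheta\in(0,1]$.

(a) For any $\mathbf p$, if $\Phi^\top\Phi\succeq\alpha I$ with probability at least $\vartheta$, then $m\ge\vartheta\alpha k/C_0$.

(b) Suppose that $\mathbf p(i)\le b\|P\delta_i\|_2^2/k$ for all $i$. Suppose that, with probability at least $\vartheta$, there are scalars $a_1,\dots,a_m$ for which the stack $\Psi$ of the blocks $a_s\widetilde U_{\omega_s}$ satisfies $I\preceq\Psi^\top\Psi\preceq\kappa I$. Then $m\ge\vartheta k/(C_0b\kappa)$.

**Remark 4.6.**

- In the September 2021 version of [12], part (a.1) of the proposition on coherences states that $\sum_i\|\widetilde U_i\|_2^2\ge k$. By (3.1) the opposite inequality holds, and it is strict as soon as one block has rank at least two. Proposition 4.4 shows that the stated bound is nevertheless correct up to an absolute constant.
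- By Proposition 4.4, part (b) applies to $\mathbf p_{\rm opt}$ with $b=C_0$. Changing the weights of the sensors therefore does not help.
- Suppose the weighted graph is vertex-transitive and $\sigma_k<\sigma_{k+1}$. Then $\widetilde U_i\widetilde U_i^\top$ does not depend on $i$, so $\|\widetilde U_i\|_*^2\le C_0\|\widetilde U_i\|_F^2$ at every vertex. The proof of (b) then gives $m\ge k/(C_0\kappa)$ for every deterministic placement.
- We have $\int_0^\infty\|Le^{-tL}P_\ell\delta_i\|_2\,dt\le2\|P_\ell\delta_i\|_2$. Theorem 4.1 with $k=n$ therefore shows that heat flow trajectories from point masses have bounded mean square length:
$$\frac1n\sum_{i=1}^n\Big(\int_0^\infty\Big\|\frac{d}{dt}e^{-tL}\delta_i\Big\|_2dt\Big)^2\le C .$$

## 5. Reconstruction of $k$-bandlimited diffusion fields from fixed sensors

We now allow any placement rule and any decoder. The observable field is
$$\mathbf y=\pi_{A,T}(\mathbf x)+\mathbf e,\qquad\mathbf x\in\operatorname{span}(U_k),\quad\mathbf e\in\mathbb R^{Tn}.$$
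The vector $\mathbf e$ represents noise or model error. It is fixed before the sensors are placed. A sensor at vertex $i$ returns the *record* $\mathbf y_i\in\mathbb R^T$, which consists of all entries of $\mathbf y$ at that vertex.

**Definition 5.1.** A *scheme with $m$ sensors* selects at most $m$ vertices one after another, and then outputs $\mathbf x^*\in\mathbb R^n$. Each decision may use $L$, internal randomness, and the complete records of the vertices already selected. The scheme is *$\Gamma$-robust* if
$$\mathbb E\|\pi_{A,T}(\mathbf x^*)-\pi_{A,T}(\mathbf x)\|_2^2\le\Gamma\|\mathbf e\|_2^2\quad\text{for all }\mathbf x\in\operatorname{span}(U_k)\text{ and all }\mathbf e .$$

Least squares with a sensor at every vertex is $1$-robust.

**Theorem 5.2.** Let $L$ be admissible, and let $k$, $T$ and $\Delta t$ be arbitrary.

i) Every $\Gamma$-robust scheme with $m$ sensors satisfies
$$m\ge\frac{k^2}{\Gamma\sum_i\|\widetilde U_i\|_*^2}\ge\frac{k}{C_0\Gamma}.$$
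The first inequality holds for every symmetric positive semidefinite $L$.

ii) There is a $C$-robust scheme with at most $Ck$ sensors, placed nonadaptively.

The placement in ii) is a static one and does not use the dynamics. Taking the dynamics into account can thus reduce the number of fixed sensors by at most a constant factor.

**Remark 5.3.** One may ask only for the weaker guarantee
$$\mathbb E\|\mathbf x^*-\mathbf x\|_2^2\le\Gamma\|\mathbf e\|_2^2/f_T(\lambda_k)^2.\tag{5.1}$$
The proof of Theorem 5.2 then gives
$$m\ge\frac1{C_0\Gamma k}\Big(\sum_{r\le k}\frac{f_T(\lambda_k)}{f_T(\lambda_r)}\Big)^2.\tag{5.2}$$
The function $\sigma\mapsto\sigma f_T(e^{-\Delta t\sigma})^2$ is increasing. So (5.2) is again of order $k/\Gamma$ whenever $\sigma_{\lceil k/2\rceil}\ge c\sigma_k$. In general, (5.1) tolerates errors in the slow modes that are very large over the whole observation period, and one sensor can then suffice (Section 6.2).

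## 6. Examples

Both examples use the same $k$ eigenvalues. Let $1/\varepsilon$ be a large absolute integer, and take
$$\Delta t=1,\qquad T=\varepsilon^{-k},\qquad\sigma_1=0,\qquad\sigma_r=\varepsilon^{k+1-r}\quad(2\le r\le k).$$
For $0\le s\le2$, the sum $\sum_{t<T}e^{-st}$ is comparable to $\min(T,1/s)$, with constants independent of $\varepsilon$. Hence $f_T(\lambda_r)^2$ is comparable to $\varepsilon^{-(k+1-r)}$, and
$$0\le\langle\phi(\sigma_r),\phi(\sigma_{r'})\rangle\le C\varepsilon^{|r-r'|/2}.$$
For small enough $\varepsilon$, the Gram matrix $G$ of $\phi(\sigma_1),\dots,\phi(\sigma_k)$ therefore satisfies $\frac12I\preceq G\preceq\frac32I$.

### 6.1. A symmetric generator without the sign condition

Let $n=k$ be a power of two, and take as eigenvectors the columns of a normalized Hadamard matrix. Then $k\widetilde U_i^\top\widetilde U_i$ is conjugate to $G$ by a diagonal matrix of signs.

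The uniform distribution thus has squared coherence at most $3/2$. Least squares from one uniformly random vertex $\omega$ has squared error at most $2k\|\mathbf e_\omega\|_2^2$, so it is $2$-robust. One sensor suffices.

Here $k$ is proportional to $\log T$. Thus Lemma 4.2(b) is sharp, and the lower bounds of order $k$ fail without the sign condition.

### 6.2. Weighted paths

Let $a_1,\dots,a_k$ be positive with sum one. Consider the symmetric probability measure with mass $a_r/2$ at each of the points $\pm(1-\sigma_r)$. Its Jacobi matrix $N$ is a $2k\times2k$ tridiagonal matrix with zero diagonal, positive off-diagonal entries and largest eigenvalue one.

Let $\psi>0$ be the Perron vector of $N$. The path with weights $W_{ij}=\psi_iN_{ij}\psi_j$ has degrees $\psi_i^2$, so its normalized Laplacian is $I-N$. The first $k$ eigenvalues are $\sigma_1,\dots,\sigma_k$, and $\mathbf u_r(1)^2=a_r/2$.

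First take $a_r=1/k$. All $k$ squared singular values of $\widetilde U_1$ then lie in $[\frac1{4k},\frac3{4k}]$. This has three consequences.

- For $0<p<1$, the squared Schatten $p$-quasinorm of $\widetilde U_1$ is at least $k^{2/p-1}/4$, which is not $O(k)$. So the nuclear norm in Theorem 4.3 is the endpoint. The same computation applies to the $\ell^1$ sum in Theorem 4.1.
- Least squares from vertex $1$ is $4k$-robust. On $m$ disjoint copies of the path the bandwidth is $mk$, and $m$ sensors achieve the same $\Gamma=4k$. So the trade-off in Theorem 5.2 i) is sharp.
- A single exceptional vertex has a well-conditioned block. So Theorem 4.5(b) needs a hypothesis on $\mathbf p$.

Now take $a_r\propto f_T(\lambda_r)^{-2}$. Then $\mathbf u_r(1)^2f_T(\lambda_r)^2\ge cf_T(\lambda_k)^2$ for all $r$. Least squares from vertex $1$ therefore satisfies (5.1) with $\Gamma\le C$.

## References

[1] A. Aldroubi, J. Davis, I. Krishtal, Dynamical sampling: time-space trade-off, *Appl. Comput. Harmon. Anal.* 34 (2013).

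[2] A. Aldroubi, C. Cabrelli, U. Molter, S. Tang, Dynamical sampling, *Appl. Comput. Harmon. Anal.* 42 (2017).

[3] A. Aldroubi, K. Gröchenig, L. Huang, P. Jaming, I. Krishtal, J. L. Romero, Sampling the flow of a bandlimited function, *J. Geom. Anal.* 31 (2021).

[4] A. Aldroubi, V. Bailey, I. Krishtal, B. Miller, A. Petrosyan, Reconstructing graph signals from noisy dynamical samples, arXiv:2411.12670.

[5] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009).

[6] B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017).

[7] J. R. Lee, S. Oveis Gharan, L. Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities, *J. ACM* 61 (2014).

[8] X. Chen, E. Price, Active regression via linear-sample sparsification, *COLT* (2019).

[9] M. Dolbeault, A. Cohen, Optimal pointwise sampling for $L^2$ approximation, *J. Complexity* 68 (2022); arXiv:2105.05545.

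[10] L. Gong, L. Huang, Randomized space-time sampling for affine graph dynamical systems, arXiv:2509.16818.

[11] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, *J. Mach. Learn. Res.* 22 (2021).

[12] L. Huang, D. Needell, S. Tang, Robust recovery of bandlimited graph signals via randomized dynamical sampling, arXiv:2109.14079.

[13] L. Huang, D. Li, S. Tang, Q. Yao, Random space-time sampling and reconstruction of sparse bandlimited graph diffusion field, arXiv:2410.18005.

[14] C. R. Johnson, R. L. Smith, Path product matrices, *Linear Multilinear Algebra* 46 (1999).

[15] F. Pasqualetti, S. Zampieri, F. Bullo, Controllability metrics, limitations and algorithms for complex networks, *IEEE Trans. Control Netw. Syst.* 1 (2014).

[16] G. Puy, N. Tremblay, R. Gribonval, P. Vandergheynst, Random sampling of bandlimited signals on graphs, *Appl. Comput. Harmon. Anal.* 44 (2018).

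[17] M. Reza, F. Faraji, Space-time information interchangeability in dynamical systems: conditions and bounds for replacing spatial sensors with temporal histories, arXiv:2608.07728.

[18] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press, 1970.

## 7. Supplementary material

### 7.1. Proof of Theorem 4.1

If $\sigma_k=0$ the sum in the theorem equals $k$, so we assume $\sigma_k>0$.

Lemma 7.1 is a pointwise inequality for resolvents, and it relies on their positivity. Truncating a resolvent to $k$ modes destroys positivity. Lemmas 7.2 and 7.3 repair this by approximating the truncated resolvent with the resolvent of an admissible matrix of size $O(k)$. Lemma 7.4 transfers the inequality, with an error that is summable over the octaves.

For a symmetric matrix $K$ with $0\preceq K\preceq I$, define the vectors
$$\rho_K(i)=\sqrt{K_{ii}},\qquad\beta_K(i)=\sqrt{(K-K^2)_{ii}},\qquad\gamma_K=\beta_K^2/\rho_K,$$
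with $0/0=0$. Note that $0\le\beta_K\le\rho_K$.

**Lemma 7.1.** Let $K$ be symmetric and entrywise nonnegative, with $0\preceq K\preceq I$ and
$$K_{jj}K_{ah}\ge K_{aj}K_{jh}\quad\text{for all }a,j,h.\tag{7.1}$$
Put $B=K-K^2$ and fix $i$. If $0\le z_j\le|(B^2)_{ij}|$ for all $j$, then
$$\|z\|_2^3\le\beta_K(i)^2\,\langle z,\gamma_K\rangle .$$

*Proof.* If $K_{ii}=0$, then row $i$ of $K$ vanishes and $z=0$. Otherwise restrict to the irreducible diagonal block of $K$ that contains $i$. Its diagonal entries are positive. It has a Perron vector $\psi>0$, with $K\psi=\mu\psi$ and $0<\mu\le1$. Put $\theta_j=B_{jj}/K_{jj}\in[0,1]$.

Multiply (7.1) by $\psi_a$ and sum over $a$. This gives $K\delta_j\le(K_{jj}/\psi_j)\psi$. Applying $K$ gives the same bound for $K^2\delta_j$. Both vectors are nonnegative, so
$$|B_{jh}|\le K_{jj}\psi_h/\psi_j.\tag{7.2}$$

Next multiply (7.1) by $K_{ja}$ and sum over $a$. This gives $K_{jj}(K^2)_{jh}\ge(K^2)_{jj}K_{jh}$, that is, $B_{jh}\le\theta_jK_{jh}$. Since $B\psi=(\mu-\mu^2)\psi\ge0$, we obtain
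$$\sum_h|B_{jh}|\psi_h\le2\sum_h(B_{jh})_+\psi_h\le2\theta_j\psi_j.\tag{7.3}$$

Using (7.3) twice gives $\langle z,\psi\rangle\le4\theta_i\psi_i$. We also have
$$z_j\le\sum_h|B_{jh}||B_{ih}|\le\frac{2K_{ii}\theta_j\psi_j}{\psi_i},\qquad z_j^2\le(B^2)_{ii}(B^2)_{jj}\le\frac{B_{ii}B_{jj}}{16}.$$
The first bound uses (7.2) and (7.3), and the second uses $0\preceq B^2\preceq B/4$.

Multiply these two bounds and use $\theta_jB_{jj}=\gamma_K(j)^2$. The result is $z_j^3\le\Theta\,\gamma_K(j)^2\psi_j$, where $\Theta=B_{ii}K_{ii}/(8\psi_i)$. By Hölder's inequality,
$$\|z\|_2^2\le\Theta^{1/3}\sum_j\big(z_j\gamma_K(j)\big)^{2/3}(z_j\psi_j)^{1/3}\le(4\Theta\theta_i\psi_i)^{1/3}\langle z,\gamma_K\rangle^{2/3}.$$
Finally, $4\Theta\theta_i\psi_i=B_{ii}^2/2\le\beta_K(i)^4$. ∎

**Lemma 7.2.** Let $0<\varepsilon<1$, and let $\Pi$ be the spectral projection of $L$ for the interval $[0,\varepsilon^6\sigma_k]$. There is a matrix $V$ with at most $8k$ columns, which are nonnegative unit vectors with disjoint supports, such that $E=VV^\top$ satisfies
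$$\|(I-E)\Pi\|_F\le7\varepsilon\sqrt k .$$

*Proof.* Note that $\Pi\preceq P$. Put $w_i=\|\Pi\delta_i\|_2$ and $\xi_i=\Pi\delta_i/w_i$. Vertices with $w_i=0$ contribute zero rows and columns below, and we ignore them. We have
$$\Pi_{ij}=w_iw_j\langle\xi_i,\xi_j\rangle,\qquad\sum_iw_i^2\le k,\qquad\sum_jw_j^2\langle\xi_i,\xi_j\rangle^2=1.\tag{7.4}$$

*Step 1: an energy estimate.* Let $\chi_i$ be vectors in a Euclidean space with $\|\chi_i\|_2\le1$ and $\|\chi_i-\chi_j\|_2^2\le b\|\xi_i-\xi_j\|_2^2$. Let $M$ be the Gram matrix $M_{ij}=w_iw_j\langle\chi_i,\chi_j\rangle$. We claim that
$$\operatorname{tr}((I-P)M)\le(1+b)\varepsilon^6k.\tag{7.5}$$
Since $L_{ij}\le0$ off the diagonal,
$$\operatorname{tr}(LM)=\sum_iw_i(Lw)_i\|\chi_i\|_2^2+\frac12\sum_{i\ne j}|L_{ij}|w_iw_j\|\chi_i-\chi_j\|_2^2.$$
For $\chi=\xi$, the left side is $\operatorname{tr}(L\Pi)\le\varepsilon^6\sigma_kk$ and the first term is $w^\top Lw\ge0$. For general $\chi$, the second term is therefore at most $b\varepsilon^6\sigma_kk$.

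Moreover $\Pi_{ij}\le w_iw_j$, with equality when $i=j$. Hence $w_i(Lw)_i\le(L\Pi)_{ii}\le\varepsilon^6\sigma_kw_i^2$, and the first term is at most $\varepsilon^6\sigma_kk$. Now (7.5) follows from $L\succeq\sigma_k(I-P)$.

*Step 2: light vertices carry little mass.* Define the pseudometric
$$d(i,j)=\big(1-\langle\xi_i,\xi_j\rangle^2\big)^{1/2}=2^{-1/2}\|\xi_i\xi_i^\top-\xi_j\xi_j^\top\|_F .$$
It satisfies $d(i,j)\le\|\xi_i-\xi_j\|_2$. Call $i$ *heavy* if $\sum_{j:\,d(i,j)\le\varepsilon}w_j^2\ge\varepsilon^2$, and *light* otherwise.

Apply Step 1 to $\chi_i=\xi_i^{\otimes b}$ with $b=\lceil\varepsilon^{-4}\rceil+1$. This is allowed because $1-s^b\le b(1-s)$ on $[-1,1]$. We get $\operatorname{tr}((I-P)M)\le4\varepsilon^2k$. For light $i$, (7.4) gives
$$\|M\delta_i\|_2^2=w_i^2\sum_jw_j^2\langle\xi_i,\xi_j\rangle^{2b}\le w_i^2\big(\varepsilon^2+(1-\varepsilon^2)^{b-1}\big)\le2\varepsilon^2w_i^2.$$

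Let $J$ be the coordinate projection onto the light vertices, and put $\tau=\operatorname{tr}(JM)=\sum_{i\text{ light}}w_i^2$. Let $Q$ project onto $k$ leading eigenvectors of $M$. Then $M(I-Q)\succeq0$, and by Ky Fan's principle its trace is at most $\operatorname{tr}((I-P)M)$. Thus
$$\tau=\operatorname{tr}(JMQ)+\operatorname{tr}(JM(I-Q))\le\sqrt k\,\|JM\|_F+4\varepsilon^2k\le\sqrt{2\varepsilon^2k\tau}+4\varepsilon^2k.$$
It follows that $\tau\le8\varepsilon^2k$.

*Step 3: few balls cover the heavy vertices.* Choose a maximal family $i_1,\dots,i_{n_0}$ of heavy vertices with pairwise distances greater than $4\varepsilon$. Define $\chi_i\in\mathbb R^{n_0}$ by
$$\chi_i(a)=\min\{1,(2-d(i,i_a)/\varepsilon)_+\}.$$
Each $\chi_i$ has at most one nonzero coordinate, so Step 1 applies with $b=2\varepsilon^{-2}$.

In this case $M=\sum_af_af_a^\top$, where $f_a(i)=w_i\chi_i(a)$. The vectors $f_a$ have disjoint supports, and $\|f_a\|_2^2\ge\varepsilon^2$ because $i_a$ is heavy. Hence
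$$\varepsilon^2(n_0-k)\le\operatorname{tr}((I-P)M)\le3\varepsilon^4k,$$
and so $n_0\le4k$.

*Step 4: the cells.* Assign to each heavy $i$ an index $a$ with $d(i,i_a)\le4\varepsilon$, and a sign $s$ with $s\langle\xi_i,\xi_{i_a}\rangle\ge0$. Then $\|\xi_i-s\xi_{i_a}\|_2^2\le2d(i,i_a)^2\le32\varepsilon^2$. The pairs $(a,s)$ divide the heavy vertices into at most $8k$ cells. Let the columns of $V$ be the normalized restrictions of $w$ to the nonempty cells.

Consider the matrix whose $i$th row is $sw_i\xi_{i_a}^\top$ for heavy $i$ and zero otherwise. Its columns lie in the range of $V$. Comparing it with $\Pi$ row by row gives
$$\|(I-E)\Pi\|_F^2\le32\varepsilon^2k+\tau\le40\varepsilon^2k.\qquad∎$$

**Lemma 7.3.** With $\varepsilon$ and $E$ as in Lemma 7.2, put $q=\varepsilon^7\sigma_k$ and $K=(I+L/q)^{-1}$. There is a matrix $K'$ of rank at most $8k$ that satisfies the hypotheses of Lemma 7.1, with $E\gamma_{K'}=\gamma_{K'}$ and
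$$\|K'-KP\|_F+\|KE-KP\|_F\le C\sqrt{\varepsilon k}.$$

*Proof.* Consider the Yosida approximation of $L/q$ and its resolvent,
$$Y=\varepsilon^{-1}\big(I-(I+\varepsilon L/q)^{-1}\big),\qquad R=(I+Y)^{-1}.$$
The matrix $Y$ is admissible and $\|Y\|_2\le1/\varepsilon$. An eigenvalue $s$ of $L/q$ corresponds to the eigenvalue $y=s/(1+\varepsilon s)$ of $Y$, and $s-y=\varepsilon sy$. On the range of $I-\Pi$ we have $s>1/\varepsilon$. Therefore
$$0\preceq R-K\preceq\varepsilon I,\qquad\|K(I-\Pi)\|_2\le\varepsilon,\qquad\|R(I-\Pi)\|_2\le2\varepsilon.\tag{7.6}$$

The columns of $V$ are nonnegative with disjoint supports, so $H=V^\top YV$ is admissible. Put
$$K^\circ=(I+H)^{-1},\qquad K'=VK^\circ V^\top,$$
with $K'=0$ if $V$ has no columns. Both matrices are entrywise nonnegative and lie between $0$ and $I$ in the semidefinite order.

The matrix $K^\circ-K^\circ\delta_j\delta_j^\top K^\circ/K^\circ_{jj}$ vanishes in row and column $j$. Elsewhere it equals the inverse of the principal submatrix of $I+H$ obtained by deleting $j$. That inverse is entrywise nonnegative, so $K^\circ$ satisfies (7.1). Each row of $V$ has at most one nonzero entry. Hence $K'$ also satisfies (7.1), and $\gamma_{K'}=V\gamma_{K^\circ}$ is fixed by $E$.

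From $K'(I+Y)E=E$ and $K'E=EK'=K'$ we obtain
$$K'-R=(K'Y-I)(I-E)R,\qquad K'(I+Y)K'=K'.$$
The second identity shows that $K'(I+Y)^{1/2}$ has operator norm at most $1$ and Frobenius norm at most $\sqrt{8k}$. Together with (7.6), this gives
$$\|K'Y\|_2\le\varepsilon^{-1/2},\qquad\|K'(I-\Pi)\|_F\le\sqrt{8k}\,\|R^{1/2}(I-\Pi)\|_2\le4\sqrt{\varepsilon k}.$$
Since $R$ commutes with $\Pi$, the first identity and Lemma 7.2 give $\|(K'-R)\Pi\|_F\le14\sqrt{\varepsilon k}$.

Now write
$$K'-KP=(K'-R)\Pi+(R-K)\Pi+K'(I-\Pi)-K(P-\Pi),$$
$$KE-KP=K\Pi(E-I)+K(I-\Pi)E-K(P-\Pi).$$
The term $K\Pi(E-I)$ is bounded by Lemma 7.2. Each term not yet estimated has rank at most $8k$ and, by (7.6), operator norm at most $\varepsilon$. ∎

For finite $\ell$, put
$$K_\ell=(I+L/q_\ell)^{-1},\qquad S_\ell=(K_\ell+K_\ell^2)^2,\qquad g_\ell(i)=\|P_\ell\delta_i\|_2.$$
Let $\rho_\ell$, $\beta_\ell$ and $\gamma_\ell$ be the vectors associated with the matrix $K_\ell P$.

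**Lemma 7.4.** For every $\ell\ge1$ and $0<\eta\le1$ there is a vector $r_\ell$ with
$$\tfrac4{81}\,g_\ell\le\eta\beta_\ell+\eta^{-2}S_\ell\gamma_\ell+r_\ell,\qquad\|r_\ell\|_2\le C\eta^{-2}2^{-\ell/28}\sqrt k.$$

*Proof.* Apply Lemma 7.3 with $\varepsilon=2^{-\ell/7}$, so that $K=K_\ell$. Put $B=K-K^2$ and $B'=K'-K'^2$. Both $K'$ and $KP$ are contractions, and $B^2E-B^2P=K(I-K)^2(KE-KP)$. Hence
$$\|B'-BP\|_F+\|B'^2-B^2P\|_F+\|B^2E-B^2P\|_F\le C\sqrt{\varepsilon k}.\tag{7.7}$$

The matrix $K'-KP$ has rank at most $9k$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
$$\|\rho_{K'}-\rho_\ell\|_2^2\le\sum_i|(K'-KP)_{ii}|\le\|K'-KP\|_*\le C\varepsilon^{1/2}k.$$
The same argument applies to $\beta_{K'}-\beta_\ell$. The function $(\beta,\rho)\mapsto\beta^2/\rho$ is $3$-Lipschitz on the convex cone $0\le\beta\le\rho$. Therefore
$$\|\beta_{K'}-\beta_\ell\|_2+\|\gamma_{K'}-\gamma_\ell\|_2\le C\varepsilon^{1/4}\sqrt k.\tag{7.8}$$

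Define $Z_{ij}=\min\{|(B'^2)_{ij}|,|(B^2E)_{ij}|\}$. Let $\zeta(i)$ be the norm of row $i$ of $Z$, and let $\alpha(i)$ be the norm of row $i$ of $B^2P$. By (7.7), $\|\zeta-\alpha\|_2\le C\sqrt{\varepsilon k}$. Also $\alpha\ge\frac4{81}g_\ell$, because $s/(1+s)^2\ge2/9$ on $[\frac12,1]$.

The matrices $K$ and $E$ are entrywise nonnegative, so $Z\le S_\ell E$. Apply Lemma 7.1 to $K'$ and to each row of $Z$. This gives
$$\zeta^3\le\beta_{K'}^2\cdot(Z\gamma_{K'})\le\beta_{K'}^2\cdot(S_\ell E\gamma_{K'})=(\eta\beta_{K'})^2\cdot(\eta^{-2}S_\ell\gamma_{K'}).$$
Hence $\zeta\le\eta\beta_{K'}+\eta^{-2}S_\ell\gamma_{K'}$. The lemma follows from (7.8) and $\|S_\ell\|_2\le4$. ∎

We also need Stein's maximal theorem [18, Chapter III]. It states that a self-adjoint Markov semigroup $(\mathcal T_t)$ on $L^2(\mu)$ satisfies
$$\Big\|\sup_{t>0}|\mathcal T_tf|\Big\|_{L^2(\mu)}\le C\|f\|_{L^2(\mu)}$$
with an absolute constant. For admissible $L$ it implies
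$$\Big\|\sup_{t>0}e^{-tL}f\Big\|_2\le C\|f\|_2\qquad(f\ge0).\tag{7.9}$$
To see this, work on one irreducible block of $L$. Let $\sigma\ge0$ be its lowest eigenvalue and $\psi>0$ a corresponding eigenvector. Then $f\mapsto\psi^{-1}e^{-t(L-\sigma I)}(\psi f)$ is a self-adjoint Markov semigroup for $\mu=\psi^2$, and $e^{-tL}\le e^{-t(L-\sigma I)}$ entrywise.

*Proof of Theorem 4.1.* Put $g=\sum_{0\le\ell<\infty}g_\ell$. This sum has finitely many nonzero terms. We sum the two main terms of Lemma 7.4 over $\ell\geq1$.

If $\sigma_r$ lies in octave $\ell'$ and $s=\sigma_r/q_\ell$, then
$$\frac{s}{(1+s)^2}\le\min(s,1/s)\le2^{1-|\ell-\ell'|}.$$
Zero eigenvalues do not contribute to $\beta_\ell$. Thus $\beta_\ell\le\sqrt2\sum_{\ell'}2^{-|\ell-\ell'|/2}g_{\ell'}$, and
$$\sum_{\ell\ge1}\beta_\ell\le9g.\tag{7.10}$$

Next, the inequality $\frac1{1+s}-\frac1{1+2s}\ge\frac{s}{2(1+s)^2}$ gives
$$\beta_\ell^2\le2(\rho_\ell^2-\rho_{\ell+1}^2)\le4\rho_\ell(\rho_\ell-\rho_{\ell+1}).$$
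So $\gamma_\ell\le4(\rho_\ell-\rho_{\ell+1})$. The sum telescopes, and $\|\sum_{\ell\ge1}\gamma_\ell\|_2\le4\|\rho_1\|_2\le4\sqrt k$.

Every positive integer power of $K_\ell$ is an average of the matrices $e^{-tL}$ with respect to a probability measure. Hence $S_\ell f\le4\sup_te^{-tL}f$ for $f\ge0$. By (7.9),
$$\Big\langle f,\sum_{\ell\ge1}S_\ell\gamma_\ell\Big\rangle\le4\Big\langle\sup_te^{-tL}f,\sum_{\ell\ge1}\gamma_\ell\Big\rangle\le C\sqrt k\,\|f\|_2 .$$
The vector $\sum_{\ell\geq1} S_\ell\gamma_\ell$ is nonnegative, so
$$\Big\|\sum_{\ell\ge1}S_\ell\gamma_\ell\Big\|_2\le C\sqrt k.\tag{7.11}$$

Now sum Lemma 7.4 over $\ell\ge1$, and use (7.10), (7.11) and $\|g_0\|_2\le\sqrt k$. We obtain
$$\tfrac4{81}\|g\|_2\le9\eta\|g\|_2+C\eta^{-2}\sqrt k.$$
The choice $\eta=1/400$ gives $\|g\|_2\le C\sqrt k$. The remaining vector $(\|P_\infty\delta_i\|_2)_i$ has norm at most $\sqrt k$. ∎

### 7.2. Proofs of the sampling and reconstruction results

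*Proof of Lemma 4.2.* Differentiation shows that $\|\phi'(\sigma)\|_2^2$ is the variance of $t\Delta t$ under the probability weights $\phi(\sigma)_t^2$. For $\sigma>0$ this variance equals
$$\frac14\frac{d^2}{d\sigma^2}\log\sum_{t=0}^{T-1}e^{-2\sigma t\Delta t}=\frac{(\Delta t)^2}{4\sinh^2(\sigma\Delta t)}-\frac{(T\Delta t)^2}{4\sinh^2(\sigma T\Delta t)}.$$
It is also at most $(T\Delta t)^2/4$. Consequently
$$\|\phi'(\sigma)\|_2\le\min\Big\{\frac{T\Delta t}2,\frac{\Delta t}{2\sinh(\sigma\Delta t)}\Big\}\le\frac1{2\sigma}.\tag{7.12}$$

Let $\mathcal I\subset[0,\sigma_k]$ be an interval with right endpoint $q$. Let $\mathbf a\in\mathbb R^k$ have entries $\mathbf u_r(i)$ when $\sigma_r\in\mathcal I$, and zero otherwise. Let $\mathbf a_s$ retain only those entries with $\sigma_r\le s$. The part of $\widetilde U_i$ formed by the columns with $\sigma_r\in\mathcal I$ equals
$$\phi(q)\mathbf a^\top-\int_{\mathcal I}\phi'(s)\mathbf a_s^\top\,ds .$$
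Its nuclear norm is at most $\big(1+\int_{\mathcal I}\|\phi'(s)\|_2\,ds\big)\|\mathbf a\|_2$.

On an octave, (7.12) bounds the integral by $\frac12\log2<\frac12$. The columns with $\sigma_r=0$ form a matrix of rank at most one. This proves (a).

Splitting the integral at $1/(T\Delta t)$ and using (7.12) gives
$$\int_0^\infty\|\phi'(s)\|_2\,ds\le\frac12+\frac12\log\coth\frac1{2T}\le C\log(2T).$$
Divide $[0,\sigma_k]$ into at most $C\log(2T)$ intervals, on each of which the integral is at most one. The Cauchy–Schwarz inequality then gives (b). ∎

*Proof of Proposition 4.4.* The equality follows from the definition of $\mathbf p_{\rm opt}$, and the upper bound follows from (3.1). For the lower bound, Theorem 4.3 gives
$$k=\sum_i\|\widetilde U_i\|_F^2\le\sum_i\|\widetilde U_i\|_2\|\widetilde U_i\|_*\le\Big(C_0k\sum_i\|\widetilde U_i\|_2^2\Big)^{1/2}.\qquad∎$$

*Proof of Theorem 4.5.* (a) The triangle and Cauchy–Schwarz inequalities give
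$$\|\Phi\|_*^2\le\sum_{s=1}^m\frac{\|\widetilde U_{\omega_s}\|_*^2}{\mathbf p(\omega_s)}.$$
Hence $\mathbb E\|\Phi\|_*^2\le C_0mk$. On the event $\Phi^\top\Phi\succeq\alpha I$ we have $\|\Phi\|_*^2\ge\alpha k^2$. Therefore $\vartheta\alpha k^2\le C_0mk$.

(b) For $\widetilde U_i\ne0$ put $d_i=\|\widetilde U_i\|_*^2/\|\widetilde U_i\|_F^2$. On the stated event,
$$k\le\|\Psi\|_*\le\sum_s|a_s|\,\|\widetilde U_{\omega_s}\|_F\sqrt{d_{\omega_s}}\le\|\Psi\|_F\Big(\sum_sd_{\omega_s}\Big)^{1/2}\le\Big(\kappa k\sum_sd_{\omega_s}\Big)^{1/2}.$$
So $\sum_sd_{\omega_s}\ge k/\kappa$ on that event. On the other hand, the hypothesis on $\mathbf p$, (3.1) and Theorem 4.3 give $\mathbb E\sum_sd_{\omega_s}\le C_0bm$. ∎

*Proof of Theorem 5.2 and of (5.2).* i) Let $F_{k,T}=\operatorname{diag}(1/f_T(\lambda_r))_{r\le k}$. Draw $\mathbf c\sim\mathcal N(0,\tau I_k)$ and put $\mathbf x=U_kF_{k,T}\mathbf c$, so that $\pi_{A,T}(\mathbf x)=\widetilde U_{k,T}\mathbf c$. Independently of $\mathbf c$ and of each other, draw
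$$\mathbf e_i\sim\mathcal N(0,\Sigma_i),\qquad\Sigma_i=\|\widetilde U_i\|_*\,(\widetilde U_i\widetilde U_i^\top)^{1/2}.$$
Then $\mathbb E\|\mathbf e\|_2^2=\sum_i\|\widetilde U_i\|_*^2$.

The record $\mathbf y_i=\widetilde U_i\mathbf c+\mathbf e_i$ lies in the range of $\widetilde U_i$, on which $\Sigma_i$ is positive definite. Its log-likelihood is quadratic in $\mathbf c$, with Hessian $-J_i$, where
$$J_i=\widetilde U_i^\top\Sigma_i^{+}\widetilde U_i=\frac{(\widetilde U_i^\top\widetilde U_i)^{1/2}}{\|\widetilde U_i\|_*},\qquad\operatorname{tr}J_i=1.$$
Here $\Sigma_i^+$ is the pseudoinverse, and we set $J_i=0$ when $\widetilde U_i=0$.

Condition on the internal randomness of the scheme, and let $\Omega$ be the set of selected vertices. Each selection is a function of the earlier records. So the likelihood of all the observed data is the product of the likelihoods of the records in $\Omega$. The posterior of $\mathbf c$ is therefore Gaussian, with precision matrix
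$$Q=\tau^{-1}I+\sum_{i\in\Omega}J_i,\qquad\operatorname{tr}Q\le k/\tau+m.$$

For any positive diagonal matrix $F$, every estimator of $F\mathbf c$ thus has mean square error at least
$$\mathbb E\operatorname{tr}(FQ^{-1}F)\ge\mathbb E\frac{(\operatorname{tr}F)^2}{\operatorname{tr}Q}\ge\frac{(\operatorname{tr}F)^2}{k/\tau+m}.$$

Apply this with $F=I$ to the estimator $\widetilde U_{k,T}^\top\pi_{A,T}(\mathbf x^*)$, whose error is at most $\|\pi_{A,T}(\mathbf x^*)-\pi_{A,T}(\mathbf x)\|_2$. Average the robustness inequality over $\mathbf x$ and $\mathbf e$, and let $\tau\to\infty$. This gives
$$\frac{k^2}{m}\le\Gamma\sum_i\|\widetilde U_i\|_*^2,$$
and Theorem 4.3 completes the proof of i). Taking $F=F_{k,T}$ and the estimator $U_k^\top\mathbf x^*$ gives (5.2) in the same way.

ii) We use [9, Theorem 1] with the counting measure on the vertices. It provides a random set $\Omega$ of at most $Ck$ vertices, and a reconstruction $\mathbf v\mapsto\widehat{\mathbf v}$ from the values on $\Omega$, such that
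$$\mathbb E\|\widehat{\mathbf v}-\mathbf v\|_2^2\le C\operatorname{dist}(\mathbf v,\operatorname{span}(U_k))^2\quad\text{for every }\mathbf v\in\mathbb R^n.$$
Apply it, with the same $\Omega$, to each of the $T$ snapshots of $\mathbf y$. The snapshots of $\pi_{A,T}(\mathbf x)$ are bandlimited, so the result satisfies $\mathbb E\|\widehat{\mathbf y}-\mathbf y\|_2^2\le C\|\mathbf e\|_2^2$. It follows that $\mathbb E\|\widehat{\mathbf y}-\pi_{A,T}(\mathbf x)\|_2^2\le C\|\mathbf e\|_2^2$.

Choose $\mathbf x^*$ so that $\pi_{A,T}(\mathbf x^*)$ is the orthogonal projection of $\widehat{\mathbf y}$ onto $\operatorname{span}(\widetilde U_{k,T})$. The projection does not increase the error. ∎
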